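# A Sharp Threshold for Identifying Causal Mechanisms under Memoryless Drift and Fading Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

Claims about causal mechanisms depend on how one subject would respond under two different treatments, which a single experimental session cannot reveal. Crossover designs study each subject twice, but rely on the first session leaving no trace and on the subject not changing in between. We let both conditions fail. Suppose that subjects change in arbitrary ways at memoryless times, at rate at most $\lambda$, and that a session disturbs a response given $\ell$ time units later with probability at most $Ce^{-\kappa\ell}$. If $\kappa>2\lambda$, randomizing the lag between two sessions point identifies the share of mechanism defiers. When the mediator can be set in the second session, it also identifies the average natural indirect effect on a bounded outcome. Neither result needs monotonicity, mediator ignorability, or cross-world independence. If $\kappa\le2\lambda$, no design identifies either quantity in this model, however many sessions it uses. Above the threshold, with $(\lambda,\kappa,C)$ known, the minimax error of two-session designs is $n^{-\beta/2}$ up to logarithmic factors, where $\beta$ is an explicit harmonic measure depending only on $\kappa/\lambda$.

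## 1 Introduction

Experiments tell political scientists whether a treatment works, but they say much less about why. The usual evidence for a mechanism is an intermediate outcome test (IOT), which estimates the effect of treatment on a mediator. Blackwell, Ma and Opacic (2024) show that under randomization alone this test supports no conclusion about whether an indirect effect exists. A null result becomes informative if treatment moves every subject's mediator in the same direction. They stress that the design cannot guarantee this monotonicity, and their diagnostic can refute it but cannot confirm it.

The obstacle is that monotonicity and indirect effects both concern the same subject in two worlds. The classical remedy is to study the subject twice, under what Holland (1986) calls temporal stability and causal transience. These conditions pull against each other. After a short lag, the first session still affects the second, which we call *carryover*. After a long lag, the subject has changed, which we call *drift*. Every lag leaves a bias that more data do not remove.

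In this paper, we show that the two biases can be separated exactly by randomizing the lag. We assume that drift occurs at memoryless times at rate at most $\lambda$, and that the probability of carryover decays exponentially at rate $\kappa$. We leave unrestricted what subjects change into, what carryover does, and how potential mediators and outcomes are jointly distributed.

We make two main contributions. First, we find the exact boundary of identification in this model (Theorem 1). When $\kappa>2\lambda$, two sessions identify the share of defiers, so that monotonicity becomes an empirical question. If the mediator can be set, two sessions also identify the natural indirect effect under arbitrary mediator–outcome confounding. When $\kappa\le2\lambda$, there is a population with an indirect effect and a population without one that no experiment can distinguish.

Second, we find the optimal rate of estimation among two-session designs, up to logarithmic factors (Theorem 2). A weighted mean attains it and comes with finite-sample confidence intervals. The exponent tends to zero at the threshold and to the parametric value as $\kappa/\lambda$ grows.

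Our work belongs to a literature on experimental designs for mechanisms. Natural effects are usually identified through a cross-world independence assumption (Pearl 2001; Imai, Keele and Yamamoto 2010), which single-session experiments cannot verify (Robins and Richardson 2010). The closest earlier work is the crossover design of Imai, Tingley and Yamamoto (2013), anticipated by Robins and Greenland (1992) and recently adapted to conjoint experiments by Aklin et al. (2026). We use its two sessions, but drop its requirement that the second period reproduce the first on average. Kwon and Roth (2024) use a single session to test the different hypothesis of full mediation.

Two recent papers address carryover directly. Hu and Wager (2022) use geometrically decaying carryover and burn-in periods in switchback experiments, and our carryover assumption is in the spirit of theirs. Liu and Zhang (2026) study identification and sensitivity to carryover in within-subject experiments. Both target average treatment effects, whereas our targets link two worlds at the same instant.

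Several of our tools have long histories. Heise (1969) used a linear Markov model to separate reliability from change in test–retest data. Our uniqueness step is a classical Borel transform argument (Boas 1954, ch. 5), and our estimator follows the duality method of Donoho (1994). Polyanskiy and Wu (2019) combine such duality with complex analysis in other extrapolation problems, and Trefethen (2020) reviews power laws for analytic continuation. To our knowledge, the identification threshold and the exponent found here are new.

Section 2 describes two applications, and Section 3 gives notation and assumptions. Section 4 states the main results. Section 5 relaxes the assumptions, and Section 6 concludes. Proofs appear in the Supplemental Materials.

## 2 Two Motivating Applications

The two studies examined by Blackwell, Ma and Opacic illustrate what our design would require. We use them only as examples and report no new estimates.

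### 2.1 Perspective-getting and prejudice

Kalla and Broockman (2023) ask whether a narrative about an outgroup reduces prejudice through mediators such as empathy. A null average effect on a mediator could conceal large effects in opposite directions. Measuring the mediator before treatment would seem to reveal who moves. But respondents may repeat an answer they remember, and those reinterviewed months later may have changed on their own. In our design, every respondent first completes the control survey and then receives the narrative after a randomly chosen delay.

### 2.2 Museums and support for democracy

Balcells, Palanza and Voytas (2022) argue that a museum visit changes attitudes through emotions. A visit cannot be undone, but this does not matter if treatment comes last. Only the trace of the baseline interview has to fade. A greater concern is that emotions fluctuate quickly. Section 5 gives bounds that allow for such fluctuation.

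## 3 Notation and Quantities of Interest

Treatment is binary, the mediator takes values in a finite set $\mathcal M\supseteq\{0,1\}$, and the outcome lies in $[0,1]$. A *type* $s$ lists the potential mediators $M(0),M(1)$ and all potential outcomes $Y(a,m)$. Write $Y(a)=Y(a,M(a))$.

Let $S(t)$ be the type a subject would have at time $t\ge0$ if never contacted earlier. Our targets refer to $S(0)$, just as they would in an ordinary experiment run at time zero. They are the average natural indirect effect (ANIE) and the share of mechanism defiers:
$$
\delta(a)=\mathbb E[Y(a,M(1))-Y(a,M(0))],\qquad \rho_{01}=\mathbb P[M(1)=0,\ M(0)=1].
$$

A session applies a *protocol* $x=(a,d)$, with $d:\mathcal M\to\mathcal M$. A subject of type $s$ gives the response
$$
r(s,x)=\big(M(a),\ Y(a,d(M(a)))\big).
$$
If $d$ is the identity, only treatment is assigned, and we call the protocol *natural*. If $d$ is constant, the mediator is set.

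A *script* chooses $k$ protocols in turn, each as a function of earlier responses, and then computes a score in $[0,1]$ from the responses. Its *$k$-world quantity* $\theta$ is the expected score when all $k$ responses are computed from the same type $S(0)$. Two examples have $k=2$:

- Run the natural control and treatment protocols, and score one if the mediator falls from 1 to 0. Then $\theta=\rho_{01}$.
- Record the mediator under control. Then treat, set the mediator to the recorded value, and score the outcome. Then $\theta=\mathbb E[Y(1,M(0))]=\mathbb E[Y(1)]-\delta(1)$.

A one-session arm identifies $\mathbb E[Y(1)]$, so the second example yields $\delta(1)$. Reversing the treatments yields $\delta(0)$.

### 3.1 Identifying assumptions

Real sessions occur at times $t_1\le t_2\le\cdots$. Each subject has a potential response $R_j$ at session $j$ for every sequence of times and protocols up to that session. A *design* chooses subjects, times and protocols, possibly adaptively.

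**Assumption 1 (Randomization).** Subjects are independent draws from a population. The design's choices depend only on responses already recorded and on external randomization.

**Assumption 2 (Memoryless drift).** $S(t)=S^{(N(t))}$, where $(S^{(0)},S^{(1)},\dots)$ is a random sequence of types with any joint distribution, and $N$ is an independent Poisson process of rate $\lambda$.

Successive types may coincide, so $\lambda$ is only an upper bound on the rate of change. The assumption covers every type process driven by a time-homogeneous latent Markov jump process with exit rates at most $\lambda$. It allows subject-specific rates and dependence on earlier types, and it does not require stationarity.

**Assumption 3 (Fading carryover).** For every script run at fixed times $t_1\le\dots\le t_k$, and every $j$,
$$
\mathbb P\big[R_j\ne r(S(t_j),x_j)\big]\le C\sum_{i<j}e^{-\kappa(t_j-t_i)}.
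$$

The first response is therefore undisturbed. Later disturbances may take any form, may depend on the subject's types, and need not vanish at any finite lag. Our positive results use Assumption 3 only for the scripts actually run.

For $\lambda,\kappa,C>0$, let $\mathcal P$ be the set of populations satisfying Assumptions 2 and 3. We maintain Assumption 1 throughout. Every distribution of $S(0)$ occurs in $\mathcal P$, so the model imposes no monotonicity, ignorability or cross-world independence. A design *identifies* a quantity if any two populations in the model with the same data distribution give it the same value.

## 4 Randomized-Lag Designs

### 4.1 What does randomizing the lag reveal?

A *randomized-lag design* draws a lag $\ell$ for each subject and runs a script at times $0,\ell,\dots,(k-1)\ell$. Let $\mu(\ell)$ be the mean observed score at lag $\ell$.

Take $k=2$. Let $c_j\in[0,1]$ be the mean score when the first response comes from $S^{(0)}$ and the second from $S^{(j)}$. Conditioning on $N(\ell)$ and applying Assumption 3 gives
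$$
\mu(\ell)=h_c(\ell)+b(\ell),\qquad h_c(\ell)=\sum_{j\ge0}c_j\pi_j(\ell),\qquad |b(\ell)|\le Ce^{-\kappa\ell},\tag{1}
$$
where $\pi_j(\ell)=e^{-\lambda\ell}(\lambda\ell)^j/j!$.

The target is $\theta=c_0$. It dominates $h_c$ at short lags, which is where carryover is worst. If $C$ is large, (1) places no restriction on $\mu$ over an initial range of lags. The question is whether the long lags determine $c_0$.

### 4.2 The identification threshold

**Theorem 1.** *Consider the model $\mathcal P$.*

*(a) If $\kappa>2\lambda$, every two-world quantity is identified by the randomized-lag design for its script, provided the lag has positive density on some half-line. This identifies $\rho_{01}$ using natural protocols only. It identifies $\delta(0)$ and $\delta(1)$ when the mediator can be set and a one-session arm is added. More generally, every $k$-world quantity is identified if $\kappa>2(k-1)\lambda$.*

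*(b) If $\kappa\le2\lambda$, let $p=\min\{1,2C\}$. There are two populations in $\mathcal P$ that generate the same data distribution under every design, with any number of sessions. In the first, $\delta(0)=\delta(1)=\rho_{01}=0$. In the second, $\delta(0)=\delta(1)=p$ and $\rho_{01}=p/2$. The average treatment effect is one in both.*

The factor of two has a simple source. A binary trait that flips at rate $\lambda$ has autocorrelation $e^{-2\lambda\ell}$, and no drift allowed by Assumption 2 erases information at a faster exponential rate. Carryover that fades faster than this cannot imitate drift.

At or below the threshold, the failure can be complete. If $C\ge1/2$, no experiment distinguishes the first population, where the mediator explains none of the effect, from the second, where it explains all of it.

### 4.3 Sharp bounds when the mediator cannot be set

Many mediators cannot be manipulated. The design then still supplies the quantity that an IOT is meant to measure. Let $I=\mathbf 1\{M(0)\ne M(1)\}$.

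**Proposition 1.** *Suppose that $\kappa>2\lambda$, that only natural protocols are available, and that Assumptions 2 and 3 hold for them. Then $\mathbb E[I]$ is identified, and the sharp bounds on the ANIE are*
$$
-\mathbb E[(1-Y(1))I]\ \le\ \delta(1)\ \le\ \mathbb E[Y(1)I].
$$
*Both endpoints are identified by a randomized-lag design that runs control first and treatment second.*

The interval has width $\mathbb E[I]$, the share of subjects whose mediator responds to treatment. A small share rules out a large indirect effect without any monotonicity assumption. For a binary mediator, monotonicity holds exactly when the identified number $\rho_{01}$ is zero. The interval always contains zero, so establishing an indirect effect still requires some control over the mediator.

### 4.4 Estimation and inference

Suppose that $(\lambda,\kappa,C)$ are known. Draw $n$ lags $\ell_i$ uniformly from $[0,T]$, with $T=(\log n)^2/\lambda$, and let $Z_i$ be the observed scores. For $w\in L^2[0,T]$, define
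$$
\hat\theta_w=\frac Tn\sum_{i=1}^n w(\ell_i)Z_i.
$$
By (1), its absolute bias is at most
$$
B(w)=\sum_{j\ge0}\Big|\int_0^Tw\pi_j-\mathbf 1\{j=0\}\Big|+C\int_0^T|w(\ell)|e^{-\kappa\ell}\,d\ell.
$$
Its standard deviation is at most $\sqrt{T/n}\,\|w\|_2$. We choose $w$ to minimize the convex function
$$
J(w)=B(w)+\sqrt{T/n}\,\|w\|_2
$$
to within a factor of two. By Chebyshev's inequality, the interval $\hat\theta_w\pm J(w)/\sqrt\alpha$ covers $\theta$ with probability at least $1-\alpha$, for every sample size and every population in $\mathcal P$.

The accuracy of this estimator is governed by a region of the complex plane. For $\kappa>2\lambda$, let
$$
D=\{s\in\mathbb C:\ 0<\operatorname{Re}s<\kappa,\ |s-\lambda|>\lambda\},
$$
a strip with a disc removed. Let $\omega(s)$ be the harmonic measure of the imaginary axis in $D$. This is the probability that planar Brownian motion started at $s$ leaves $D$ through that axis. Define
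$$
\beta=\omega\big(\sqrt{2\kappa\lambda}\big)\in(0,1).
$$

**Theorem 2.** *Let $\kappa>2\lambda$, and let the target be $\delta(0)$, $\delta(1)$ or $\rho_{01}$. Let $\mathcal R_n$ be the minimax mean absolute error over $\mathcal P$, optimized over all estimators and all designs with $n$ subjects and at most two sessions per subject. There are constants $K_1,K_2>0$, depending only on $\kappa/\lambda$ and $C$, such that for all large $n$,*
$$
K_1\,n^{-\beta/2}(\log n)^{-3/2}\ \le\ \mathcal R_n\ \le\ K_2\,n^{-\beta/2}(\log n)^3.
$$
*The estimator $\hat\theta_w$ satisfies the upper bound for every two-world quantity. With $q=\sqrt{2\lambda/\kappa}$,*
$$
1-2q\ \le\ \beta\ \le\ \frac{(1-q)^2}{1+q^2}.\tag{2}
$$

The lower bound allows adaptive choices of times and protocols, so uniformly random lags are optimal up to logarithmic factors.

The bounds (2) are tight when the two time scales are well separated. Suppose that subjects change at a rate of at most once per 200 days, while the carryover bound falls by a factor of $e$ each day. Then $0.800\le\beta\le0.802$, and the rate is about $n^{-0.4}$. This is an asymptotic statement. For planning a particular study, the relevant number is $J(w)$, which can be computed before collecting data.

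## 5 What If the Assumptions Fail?

Randomization does not guarantee Assumptions 2 and 3. A scheduled event such as an election can violate the first. An interview that permanently changes respondents violates the second.

Memoryless timing also does real work. Suppose we assume only that the probability of a change in any interval of length $\ell$ is at most $\lambda\ell$. Then no finite $\kappa$ identifies the ANIE or $\rho_{01}$ (Supplement A.3).

The method does tolerate three other departures. The first is a small group of subjects who violate the assumptions in any way.

**Proposition 2.** *Let $\kappa>2\lambda$, and suppose the population is $(1-\varepsilon)P+\varepsilon Q$, with $P\in\mathcal P$ and $Q$ arbitrary. If the lag has positive density on $(0,\infty)$, the identified set for any two-world quantity has diameter $O(\varepsilon^\beta\log^3(1/\varepsilon))$ as $\varepsilon\to0$.*

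The second is momentary fluctuation, which makes even an immediate retest imperfect. In the next two results, $\theta$ is $\rho_{01}$ or $\mathbb E[Y(1,M(0))]$. Lags are drawn as in Theorem 1(a), and we add a test–retest arm that receives control in both sessions.

**Proposition 3.** *Suppose a latent state $X(t)$ satisfies Assumption 2. Let the undisturbed type at session $j$ be $F(X(t_j),\xi_j)$, where the $\xi_j$ are i.i.d. and independent of the latent sequence and its clock. Suppose Assumption 3 holds relative to these types, with $\kappa>2\lambda$.*

*Let $S=F(X(0),\xi_1)$ and $S'=F(X(0),\xi_2)$. Let $\tilde\theta$ be the mean score when the two responses come from $S$ and $S'$, and let $\nu$ be the probability that $S$ and $S'$ disagree on $M(0)$. Then $\tilde\theta$ and $\nu$ are identified, and $|\theta-\tilde\theta|\le\nu$.*

The third is drift with no speed limit, such as a diffusion. If the drift is reversible, the data reveal how much of it is too fast to recover.

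**Proposition 4.** *Replace Assumption 2 by the condition that $S(t)$ is a function of a stationary reversible Markov process with a strongly continuous $L^2$ semigroup. Keep Assumption 3, with any $\kappa>0$. Then there are identified numbers $\theta_\kappa$ and $\nu_\kappa$ such that*
$$
|\theta-\theta_\kappa|\le\tfrac12\sqrt{|\mathcal M|\,\nu_\kappa}.
$$
*Here $\nu_\kappa$ is the part of the total variance of the indicators $\mathbf 1\{M(0)=m\}$ that relaxes at spectral rates $\kappa$ or higher.*

In particular, $\theta$ is point identified when $\nu_\kappa=0$. Under reversibility, only the control mediator has to change slowly.

## 6 Conclusion

Under memoryless drift and exponentially fading carryover, experiments can identify defiers and natural indirect effects exactly when $\kappa>2\lambda$, provided that for the latter the mediator can be set. The design replaces restrictions on how potential outcomes are related with restrictions on how subjects change and forget. Researchers who use it should state and defend those restrictions.

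Two questions remain open. More sessions cannot lower the threshold, but we do not know whether they improve the exponent above it. For three or more worlds, we have shown only that $\kappa>2(k-1)\lambda$ is sufficient.

## References

Aklin, M., M. Goplerud, N. E. Pashley and J. Salzman. 2026. "Disentangling Causal Mechanisms in Conjoint Experiments Using Mediation." arXiv:2607.03508.

Balcells, L., V. Palanza and E. Voytas. 2022. "Do Transitional Justice Museums Persuade Visitors? Evidence from a Field Experiment." *Journal of Politics* 84.

Blackwell, M., R. Ma and A. Opacic. 2024. "Assumption Smuggling in Intermediate Outcome Tests of Causal Mechanisms." arXiv:2407.07072.

Boas, R. P. 1954. *Entire Functions*. Academic Press.

Donoho, D. L. 1994. "Statistical Estimation and Optimal Recovery." *Annals of Statistics* 22.

Heise, D. R. 1969. "Separating Reliability and Stability in Test-Retest Correlation." *American Sociological Review* 34.

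Holland, P. W. 1986. "Statistics and Causal Inference." *Journal of the American Statistical Association* 81.

Hu, Y. and S. Wager. 2022. "Switchback Experiments under Geometric Mixing." arXiv:2209.00197.

Imai, K., L. Keele and T. Yamamoto. 2010. "Identification, Inference and Sensitivity Analysis for Causal Mediation Effects." *Statistical Science* 25.

Imai, K., D. Tingley and T. Yamamoto. 2013. "Experimental Designs for Identifying Causal Mechanisms." *Journal of the Royal Statistical Society A* 176.

Kalla, J. L. and D. E. Broockman. 2023. "Which Narrative Strategies Durably Reduce Prejudice?" *American Journal of Political Science* 67.

Kwon, S. and J. Roth. 2024. "Testing Mechanisms." arXiv:2404.11739.

Liu, S. and J. L. Zhang. 2026. "Analyzing Within-Subject Experiments: Identification, Testing, and Sensitivity." arXiv:2608.26606.

Pearl, J. 2001. "Direct and Indirect Effects." *Proceedings of UAI*.

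Polyanskiy, Y. and Y. Wu. 2019. "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens." arXiv:1902.05616.

Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

Robins, J. M. and S. Greenland. 1992. "Identifiability and Exchangeability for Direct and Indirect Effects." *Epidemiology* 3.

Robins, J. M. and T. S. Richardson. 2010. "Alternative Graphical Causal Models and the Identification of Direct Effects." In *Causality and Psychopathology*. Oxford University Press.

Sion, M. 1958. "On General Minimax Theorems." *Pacific Journal of Mathematics* 8.

Trefethen, L. N. 2020. "Quantifying the Ill-Conditioning of Analytic Continuation." *BIT Numerical Mathematics* 60.

# Supplemental Materials

Except in A.1, we measure time so that $\lambda=1$. We write $K$ for positive constants that depend only on $\kappa$ and $C$ and may change between lines.

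## A Proof of Theorem 1

### A.1 Identification above the threshold

Let $\Lambda=(k-1)\lambda$. Given $N((k-1)\ell)=j$, the $j$ events fall independently and uniformly among the $k-1$ gaps between sessions. The conditional mean of the undisturbed score is therefore a number $c_j\in[0,1]$ that does not depend on $\ell$, and $c_0=\theta$.

The observed and undisturbed scores agree unless some session is disturbed. That event has probability at most $Ck^2e^{-\kappa\ell}$. So (1) holds with $\Lambda$ in place of $\lambda$ and $Ck^2$ in place of $C$.

Suppose two populations have the same $\mu$ almost everywhere on a half-line. Let $c_j\in[-1,1]$ now denote the difference of their coefficients. Then $h_c(\ell)=O(e^{-\kappa\ell})$, so
$$
H(z)=\int_0^\infty e^{z\ell}h_c(\ell)\,d\ell
$$
is analytic on $\operatorname{Re}z<\kappa$. For $\operatorname{Re}z<0$, termwise integration gives
$$
H(z)=\sum_{j\ge0}\frac{c_j\Lambda^j}{(\Lambda-z)^{j+1}}.\tag{3}
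$$
This series is analytic on $|z-\Lambda|>\Lambda$ and tends to zero at infinity.

If $\kappa>2\Lambda$, the two domains cover the plane and have connected intersection. Hence $H$ extends to an entire function that vanishes at infinity. Liouville's theorem gives $H=0$, and so $c_0=0$. ∎

### A.2 Nonidentification at or below the threshold

Code the mediator values $0,1$ as signs $-1,+1$. For signs $u,v$, define the type $s(u,v)$ by
$$
M(0)=u,\quad M(1)=v,\quad Y(0,m)=\mathbf 1\{m\ne u\},\quad Y(1,m)=\mathbf 1\{m=v\}.
$$
Any control protocol reveals exactly $u$, and any treatment protocol reveals exactly $v$. Every such type has $Y(1)-Y(0)=1$. If $S(0)=s(U,V)$, then
$$
\delta(0)=\delta(1)=\mathbb P[U\ne V],\qquad \rho_{01}=\mathbb P[U=1,V=-1].\tag{4}
$$

*Drift.* Fix $\sigma\in\{-1,1\}$. Divide time into epochs by a Poisson process of rate 2. Give each epoch $e$ independent fair signs $U_e$ and $W_e$. The type during epoch $e$ is $s(U_e,\sigma U_e)$. By Poisson thinning, the sign flips at the times of a rate-one Poisson process that is independent of the initial sign. So Assumption 2 holds.

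*Carryover.* Let $a_e$ be the arm used by the subject's first session in epoch $e$. Sessions in that epoch with arm $a_e$ are undisturbed. Sessions with the other arm respond as though that arm's sign were $W_e$.

A disturbance at session $j$ requires two events. No epoch can begin between $t_{j-1}$ and $t_j$, and $W_e$ must differ from the true sign of arm $1-a_e$. The sign $W_e$ is independent of the epoch times, of $U_e$, and of $a_e$. When $\kappa\le2$, the probability of a disturbance is therefore at most
$$
\tfrac12e^{-2(t_j-t_{j-1})}\le\tfrac12e^{-\kappa(t_j-t_{j-1})}.
$$
Let a share $p=\min\{1,2C\}$ of subjects follow this construction. Give the rest the constant type $s(1,1)$ and no carryover. The resulting population lies in $\mathcal P$.

*Indistinguishability.* Condition on which subjects follow the construction and on their epoch times. A session with such a subject repeats an earlier sign if the same arm has already been used in that epoch. Otherwise it reveals a fair sign independent of everything recorded so far. This rule does not involve $\sigma$. By induction over sessions, neither does the data distribution of any design.

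By (4), $\sigma=1$ and $\sigma=-1$ give the values stated in the theorem. ∎

### A.3 A bound on the frequency of change is not enough

Let a share $p=\min\{1,2Ce^{-\kappa}\}$ of subjects spend one epoch as in A.2. End this epoch at an independent time uniform on $[0,1]$. Afterward these subjects have type $s(1,1)$ and no carryover, as all other subjects do throughout.

The probability of a change in an interval of length $\ell$ is at most $\ell$. A disturbance has probability at most $p/2\le Ce^{-\kappa}$ and requires a gap of at most one, so Assumption 3 holds. As before, the data distribution does not depend on $\sigma$, while the targets do.

## B Properties of the Exponent

In Supplements B–D, $\kappa>2$ and $s_*=\sqrt{2\kappa}\in(2,\kappa)$. The function $\omega$ is bounded and harmonic on $D$ and continuous on $\overline D\setminus\{0\}$. It equals 1 on the imaginary axis. It equals 0 on the circle $|s-1|=1$ and on the line $\operatorname{Re}s=\kappa$.

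We use the extended maximum principle (Ransford 1995, §3.6) in the following form. Suppose a subharmonic function on an open subset of a half-plane is bounded above, and has nonpositive upper limit at every boundary point except possibly $0$ and $\infty$. Then it is nonpositive.

**Lemma 1.**

*(i) There is an analytic $\Omega$ on $D$ with real part $\omega$ and $\Omega(\bar s)=\overline{\Omega(s)}$. It is real on the arc $\Gamma=\{s_*e^{i\phi}:|\phi|<\pi/2\}$.*

*(ii) On $\Gamma$, $\ \beta\le\omega(s_*e^{i\phi})\le\beta+K\phi^2$.*

*(iii) The bounds (2) hold.*

*Proof.* In polar coordinates,
$$
D=\{\,|\phi|<\pi/2,\ \ 2\cos\phi<|s|<\kappa/\cos\phi\,\}.\tag{5}
$$

(i) The domain is simply connected, so we may choose an analytic $\Omega$ with real part $\omega$ and $\Omega(s_*)$ real. Let $g$ be either of the reflections $s\mapsto\bar s$ and $s\mapsto2\kappa/\bar s$. Each preserves $D$ and the boundary values of $\omega$, so $\omega\circ g=\omega$. The analytic functions $\overline{\Omega\circ g}$ and $\Omega$ thus have the same real part and agree at $s_*$, so they are equal. The second reflection fixes $\Gamma$ pointwise, so $\Omega$ is real there.

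(ii) Fix $\phi_0\in(0,\pi/2)$, and let $s^\dagger=e^{i\phi_0}\bar s$. Define
$$
G=\{s:\ \phi_0/2<\arg s<\pi/2,\ \ s^\dagger\in D\}.
$$
On $G$ we have $|\arg s^\dagger|<\arg s$, so (5) gives $G\subset D$.

Consider the bounded harmonic function $\omega(s)-\omega(s^\dagger)$ on $G$. At a boundary point other than $0$ and $\infty$, either $s=s^\dagger$, or $\omega(s)=1$, or $\omega(s^\dagger)=0$. The function is therefore nonnegative on $G$. Taking $s=s_*e^{i\phi_0}$ gives the lower bound, and symmetry covers negative angles.

The upper bound holds because $\phi\mapsto\omega(s_*e^{i\phi})$ is bounded, even, and smooth near zero.

(iii) The function $f(s)=1-\operatorname{Re}s/\kappa-2\operatorname{Re}(1/s)$ is bounded and harmonic on $D$. It equals 1 on the imaginary axis and lies in $[-q^2,0]$ on the circle and the line. Hence
$$
0\le\omega-f\le q^2(1-\omega).
$$
Since $f(s_*)=1-2q$, evaluating at $s_*$ gives (2). ∎

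## C The Upper Bound in Theorem 2

We first make the argument of A.1 quantitative.

**Lemma 2.** *Let $L\ge1$, $\eta=e^{-L}$ and $T\ge L^2$. Suppose that $|c_j|\le1$ for all $j$, and that $h_c=b+u$ almost everywhere on $[0,T]$, where $|b(\ell)|\le Ce^{-\kappa\ell}$ and $\int_0^T|u|\le\eta$. Then $|c_0|\le KL\eta^\beta$.*

*Proof.* Let $H$ be the series (3) with $\Lambda=1$. Define
$$
A(z)=\int_0^{L/\kappa}e^{z\ell}b(\ell)\,d\ell,\qquad z(s)=s+\frac{s-1}L,\qquad \Phi(s)=H(z(s))-A(z(s)).
$$
The function $A$ is entire, and $\Phi$ is analytic on a neighborhood of $\{|s-1|\ge1\}$.

If $|s-1|\ge1$, then $|z-1|\ge1+1/L$, so $|H(z)|\le L$. If $\operatorname{Re}s\le\kappa$, then $\operatorname{Re}z\le\kappa+\kappa/L$, so
$$
|A(z)|\le C\int_0^{L/\kappa}e^{\kappa\ell/L}\,d\ell\le CL.
$$
Thus $|\Phi|\le(1+C)L$ on $\overline D$.

If $\operatorname{Re}s\le0$, then $\operatorname{Re}z\le-1/L$. The integral form of $H$ applies and gives
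$$
\Phi(s)=\int_0^Te^{z\ell}u\,d\ell+\int_{L/\kappa}^Te^{z\ell}b\,d\ell+\int_T^\infty e^{z\ell}h_c\,d\ell.
$$
Since $|h_c|\le1$, on this half-plane we have
$$
|\Phi(s)|\le\eta+C\eta/\kappa+Le^{-T/L}\le(2+C)L\eta.
$$

Apply the extended maximum principle on $D$ to $\log|\Phi|-\log((2+C)L)+L\omega$. It gives $|\Phi(s)|\le(2+C)L\eta^{\omega(s)}$. By Lemma 1(ii) and the bound on the left half-plane,
$$
|\Phi(s)|\le(2+C)L\eta^\beta\qquad\text{whenever }|s|=s_*.
$$
This circle encloses the disc $|s-1|\le1$. Integrating (3) termwise, and using that $A$ is entire,
$$
\oint_{|s|=s_*}\Phi(s)\,ds=-\frac{2\pi i\,c_0}{1+1/L}.
$$
Hence $|c_0|\le2s_*(2+C)L\eta^\beta$. ∎

We now bound the risk. Let $\mathcal K$ be the set of triples $(c,b,u)$, with $b,u\in L^2[0,T]$, such that
$$
|c_j|\le1,\qquad |b(\ell)|\le Ce^{-\kappa\ell},\qquad \|u\|_2\le\sqrt{T/n}.
$$
This set is convex. It is compact under the product topology for $c$ and the weak topology for $b$ and $u$. By the definition of $J$,
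$$
J(w)=\sup_{\mathcal K}\Big\{c_0-\int_0^Tw\,(h_c-b-u)\Big\}.
$$
The expression in braces is affine and continuous in $w$, and also in $(c,b,u)$. Continuity in $c$ follows from $\sum_j|\int w\pi_j|\le\|w\|_1$.

For such a function on two convex sets, one of them compact, the infimum and supremum may be exchanged (Sion 1958). The infimum over $w$ is $-\infty$ unless $h_c=b+u$ almost everywhere. Therefore
$$
\inf_wJ(w)=\sup\{c_0:\ (c,b,u)\in\mathcal K,\ h_c=b+u\}.
$$

By Cauchy–Schwarz, $\|u\|_1\le\eta:=T/\sqrt n$. For large $n$, $L=\log(1/\eta)$ lies in $[1,\log n]$, so $T=(\log n)^2\ge L^2$. Lemma 2 gives
$$
\inf_wJ(w)\le Kn^{-\beta/2}(\log n)^3.
$$
Since $\mathbb E|\hat\theta_w-\theta|\le J(w)$, the upper bound holds for every two-world quantity. For $\delta(a)$, use half of the subjects to estimate $\mathbb E[Y(a)]$ in one session at time zero. This adds an error of order $n^{-1/2}$. ∎

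## D The Lower Bound in Theorem 2

We construct a lag curve that is nearly invisible but has a comparatively large value at zero. We then embed it in two populations.

**Lemma 3.** *For all large $L$, with $\eta=e^{-L}$, there are real numbers $d_j$ such that*
$$
\sum_j|d_j|\le\tfrac12,\qquad d_0\ge K^{-1}\eta^\beta L^{-3/2},\qquad |h_d(\ell)|\le\eta+Ce^{-\kappa\ell}\ \text{ for all }\ell\ge0.
$$

*Proof.* Define
$$
\Psi(s)=e^{-L\Omega(s)}\frac{s_*}{(s+s_*)^2}.
$$
By Schwarz reflection, $\Psi$ extends continuously to $\overline D\setminus\{0\}$. It is bounded near zero and is $O(|s|^{-2})$ at infinity. Cauchy's theorem therefore applies to the contours below, by cutting off neighborhoods of $0$ and $\infty$ and passing to the limit.

With counterclockwise orientation, set
$$
c_j=\frac1{2\pi i}\oint_{|s-1|=1}(1-s)^j\Psi(s)\,ds.
$$
These numbers are real by Lemma 1(i). Since $\omega=0$ on the circle, $|c_j|\le1/s_*<1/2$.

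*The curve is small.* Summing the exponential series and applying Cauchy's theorem on $D$ gives
$$
h_c(\ell)=\frac1{2\pi i}\oint_{|s-1|=1}e^{-s\ell}\Psi\,ds
=\frac1{2\pi i}\Big(\int_{\kappa-i\infty}^{\kappa+i\infty}-\int_{-i\infty}^{i\infty}\Big)e^{-s\ell}\Psi\,ds.
$$
The modulus of $e^{-s\ell-L\Omega}$ is $e^{-\kappa\ell}$ on the first line and $\eta$ on the second. On either line, $s_*/|s+s_*|^2$ integrates to at most $\pi$. Thus
$$
|h_c(\ell)|\le\tfrac12(\eta+e^{-\kappa\ell}).\tag{6}
$$

*Its value at zero is large.* Cauchy's theorem on $D\cap\{|s|<s_*\}$ gives
$$
c_0=\frac1{2\pi i}\int_\Gamma\Psi\,ds-\frac1{2\pi i}\int_{-is_*}^{is_*}\Psi\,ds,
$$
with $\Gamma$ oriented upward. The second term has modulus at most $\eta/4$. On $\Gamma$ we have $\Omega=\omega$, and
$$
\frac{s_*\,ds}{(s+s_*)^2}=\frac{i\,d\phi}{4\cos^2(\phi/2)}.
$$
The first term is therefore the integral of a positive function. By Lemma 1(ii), and because $\beta<1$, for large $L$ we obtain
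$$
c_0\ge\frac{\eta^\beta}{8\pi}\int_{-\pi/2}^{\pi/2}e^{-KL\phi^2}\,d\phi-\frac\eta4\ \ge\ K^{-1}\eta^\beta L^{-1/2}.
$$

*Making the coefficients summable.* Take $L\ge4$, and define
$$
\gamma=1-1/L,\qquad \epsilon=\min\{1,C\}/L,\qquad d_j=\epsilon\gamma^jc_j.
$$
Then $\sum_j|d_j|\le\epsilon L/2\le1/2$, and $d_0=\epsilon c_0$ has the stated size. Also,
$$
h_d(\ell)=\epsilon e^{-\ell/L}h_c(\gamma\ell).
$$
Considering $\ell\le L/\kappa$ and $\ell>L/\kappa$ separately shows that $e^{-\kappa\gamma\ell}\le e\max\{\eta,e^{-\kappa\ell}\}$. So (6) gives
$$
|h_d(\ell)|\le2\epsilon(\eta+e^{-\kappa\ell})\le\eta+Ce^{-\kappa\ell}.\qquad\blacksquare
$$

*Two populations.* Apply Lemma 3 with $\eta=1/(4\sqrt n)$. For $\sigma\in\{-1,1\}$, let $S^{(j)}=s(U_j,V_j)$, using the types of A.2. Relative to independent fair signs, give $(U_j,V_j)_{j\ge0}$ the density
$$
1+\sigma\Big[d_0U_0V_0+\sum_{j\ge1}d_j(U_0V_j+V_0U_j)\Big].
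$$
This is a probability density because $2\sum_j|d_j|\le1$. Each of the sequences $(U_j)$ and $(V_j)$, taken alone, consists of independent fair signs.

Let $U(t)=U_{N(t)}$ and $V(t)=V_{N(t)}$, with an independent rate-one Poisson clock. The two sequences are correlated only through pairs that involve index zero. Hence
$$
\mathbb E[U(t)V(t+\ell)]=\mathbb E[V(t)U(t+\ell)]=\sigma m,\qquad m=e^{-t}h_d(\ell).
$$

*Carryover.* Let $\bar m$ be $m$ truncated to $[-\eta,\eta]$. Lemma 3 gives $|m-\bar m|\le Ce^{-\kappa\ell}$.

Suppose the first session, at time $t$, reveals the sign $z$, and the second session uses the other arm at time $t+\ell$. The undisturbed second sign has conditional mean $\sigma mz$. Replace it by a maximally coupled sign with conditional mean $\sigma\bar mz$. Given $z$, this changes the response with probability $|m-\bar m|/2$.

Leave every other response undisturbed. Assumption 3 then holds, including for scripts that choose the second protocol from $z$. Both populations lie in $\mathcal P$.

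*Comparing the data distributions.* Consider any design with at most two sessions per subject. Each first sign is fair. The conditional distribution of a second sign from the same arm does not depend on $\sigma$. A second sign from the other arm contributes Kullback–Leibler divergence
$$
\bar m\log\frac{1+\bar m}{1-\bar m}\le4\eta^2.
$$
Subjects are independent, so the chain rule bounds the total divergence by $4n\eta^2=1/4$, even for adaptive designs. Pinsker's inequality then bounds the total variation distance $\mathrm{TV}$ by $1/2$.

By (4), the two values of $\delta(a)$ differ by $d_0$, and the two values of $\rho_{01}$ differ by $d_0/2$. When two parameter values differ by $\Delta$, any estimator has mean absolute error at least $\Delta(1-\mathrm{TV})/2$ at one of them. Thus
$$
\mathcal R_n\ge d_0/8\ge K^{-1}n^{-\beta/2}(\log n)^{-3/2}.\qquad\blacksquare
$$

## E Proofs of Propositions 1–4

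**Proposition 1.** The expectations of $I$, $Y(1)I$ and $(1-Y(1))I$ are two-world quantities for natural control followed by natural treatment. Theorem 1(a) identifies them. The bounds follow from
$$
\delta(1)=\mathbb E\big[\{Y(1)-Y(1,M(0))\}I\big].
$$
For sharpness, fix $y\in[0,1]$. In every type $S^{(j)}$ with $M(0)\ne M(1)$, reset the entry $Y(1,M(0))$ to $y$, and keep all potential responses to natural protocols. No natural protocol reads this entry, so the assumptions and all data distributions are preserved. The new ANIE is $\mathbb E[(Y(1)-y)I]$, which covers the interval as $y$ varies. ∎

**Proposition 2.** Take two such mixtures with the same lag curve. Let $c$ be $1-\varepsilon$ times the difference between the coefficient sequences of their components in $\mathcal P$. Then $h_c=b+u$ almost everywhere, with $|b|\le2Ce^{-\kappa\ell}$ and $|u|\le\varepsilon$.

For small $\varepsilon$, apply Lemma 2 with $2C$ in place of $C$, with $T=\log^2(1/\varepsilon)$, and with $\eta=T\varepsilon$. It gives $|c_0|\le K\varepsilon^\beta\log^3(1/\varepsilon)$. The two targets differ by at most $|c_0|+\varepsilon$. ∎

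**Proposition 3.** Equation (1) holds with $c_j$ equal to the mean score for the types $F(X^{(0)},\xi_1)$ and $F(X^{(j)},\xi_2)$. The argument of A.1 identifies $c_0=\tilde\theta$. Applied to the test–retest arm, it identifies $\nu$.

Both scripts use the first response only through $M(0)$. Replacing the value of $M(0)$ from $S$ by the value from $S'$ changes the mean score from $\tilde\theta$ to $\theta$. It changes the score itself with probability at most $\nu$. ∎

**Proposition 4.** Work in $L^2$ of the stationary distribution. Let $f_m=\mathbf 1\{M(0)=m\}$. Let $g_m\in[0,1]$ be the score as a function of the second-session state when the first mediator equals $m$. Then $\theta=\sum_m\langle f_m,g_m\rangle$.

By reversibility, the semigroup is $e^{-\ell\mathcal H}$ for a nonnegative self-adjoint operator $\mathcal H$. Let $\Pi$ be its spectral projection onto $[0,\kappa)$, and define
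$$
\theta_\kappa=\sum_m\langle\Pi f_m,g_m\rangle,\qquad
\nu_\kappa=\sum_m\|f_m-\Pi f_m\|^2=1-\sum_m\langle\Pi f_m,f_m\rangle.
$$
By the spectral theorem, the undisturbed lag curve is $\int e^{-s\ell}\,d\zeta(s)$ for a finite signed measure $\zeta$ on $[0,\infty)$, and $\zeta([0,\kappa))=\theta_\kappa$.

Take two populations with the same observed curve, and let $\zeta$ now denote the difference of their measures. Then $h(\ell)=\int e^{-s\ell}\,d\zeta(s)=O(e^{-\kappa\ell})$. For $\operatorname{Re}z<0$,
$$
\int\frac{d\zeta(s)}{s-z}=\int_0^\infty e^{z\ell}h(\ell)\,d\ell.
$$
The right side is analytic on $\operatorname{Re}z<\kappa$. The Stieltjes transform on the left therefore continues analytically across $[0,\kappa)$, and Stieltjes inversion shows that $\zeta$ vanishes there. So $\theta_\kappa$ is identified. The same argument with $g_m=f_m$, which is the test–retest arm, identifies $\nu_\kappa$.

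Finally, $\Pi$ fixes constants, so $\|g_m-\Pi g_m\|\le\|g_m-\tfrac12\|\le\tfrac12$. By Cauchy–Schwarz,
$$
|\theta-\theta_\kappa|\le\sum_m\|f_m-\Pi f_m\|\,\|g_m-\Pi g_m\|\le\tfrac12\sqrt{|\mathcal M|\,\nu_\kappa}.\qquad\blacksquare
$$
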